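\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The sparsity threshold for the projected maxcut relaxation]{The Sharp Sparsity Threshold for Random Projections of the Maxcut Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sparse random projections are a cheap way to shrink the matrix variable of a semidefinite program, but a projector that is too sparse makes the problem infeasible. We locate this transition for relaxations with unit-diagonal constraints, such as those of \textsc{maxcut} and \textsc{max-2-sat}. The $k\times n$ projector, $k\le n$, has independent entries that are nonzero with probability $\gamma\to0$. The nonzero values follow a fixed symmetric sub-gaussian law of kurtosis $\kappa$ that does not concentrate near zero, for example a Gaussian or a random sign. We prove that exact feasibility has a sharp threshold at
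\[
\gamma_c=\max\Big\{\frac{\log n}{k},\ \frac{\kappa n}{4k^2}\Big\}.
\]
When $\gamma$ exceeds the second term by a fixed factor, the projected problem is, with high probability, feasible if and only if the projector has no zero column. Above the threshold, for $k=o(n)$ and Erd\H{o}s--R\'enyi graphs with edge probability between $1/n$ and $1/2$, we also find the projected \textsc{maxcut} value: sparsity multiplies its advantage over a random cut by $\sqrt{1-\kappa n/(4\gamma k^2)}$, to leading order.
\end{abstract}

\maketitle

\section{Introduction}

Random projections replace a large optimization problem by a smaller random one. They have been used to aggregate the constraints of linear programs \cite{VPL} and to reduce the number of variables of quadratic programs \cite{DLPV}. For semidefinite programming (SDP), Bluhm and Stilck Fran\c{c}a \cite{BF} proposed to restrict the $n\times n$ variable to matrices $P^\top YP$, where $P$ is a random $k\times n$ matrix. Guedes-Ayala, Poirion, Schewe and Takeda \cite{GPST} developed this method with sparse projectors, whose entries are nonzero with a small probability $\gamma$, and tested it on the relaxations of \textsc{maxcut} and \textsc{max-2-sat}. In their experiments the choice of $\gamma$ is decisive. If it is too large, no time is saved. As it decreases, the value deteriorates and then the projected problem becomes infeasible. Their feasibility bound allows a tolerance in the constraints, so it does not locate this transition. They point out that exact feasibility is hard to predict, and suggest that the admissible sparsity depends logarithmically on the dimension \cite[Sections 4 and 5]{GPST}.

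For these relaxations, the projected problem is feasible exactly when a centered, possibly degenerate, ellipsoid passes through all the columns of $P$. For dense Gaussian columns, Saunderson, Parrilo and Willsky \cite{SPW} conjectured a transition at $n=k^2/4$. Bandeira and Maillard \cite{BM} proved an approximate version, and the conjecture was settled in 2026 \cite{MW,CPTX,KS}. The closest work to ours is that of Koehler and Sohn \cite{KS}. For independent standardized coordinates with fourth moment $\kappa'$, they find a threshold $n=\alpha_\star(\kappa')k^2$, matching a formula predicted by Maillard and Kunisky \cite{MK}. This settles projectors of fixed density. Their theorem assumes a bounded sub-gaussian norm and $n\asymp k^2$. When $\gamma\to0$ the first assumption fails and the transition leaves the quadratic regime. The columns may then have only $\log n$ nonzero entries on average, and some may have just one.

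In this paper we settle the case $\gamma\to0$. We assume that the nonzero entries follow a fixed symmetric sub-gaussian law with kurtosis $\kappa$ and a linear small-ball bound. The relevant parameter is $\tau_n=\kappa n/(\gamma k^2)$. If $\liminf\tau_n>4$, the projected problem is infeasible with high probability. If $\limsup\tau_n<4$, then with high probability the only obstruction is a zero column of $P$ (Theorem \ref{thm:feas}). The number of nonzero entries needed per column is therefore $\max\{\log n,\kappa n/(4k)\}$, to leading order. Thus the logarithmic law holds, with constant one, for $k\ge\kappa n/(4\log n)$, and fails for $k=o(n/\log n)$. In the feasible phase with $k=o(n)$, we also compute the projected \textsc{maxcut} value of an Erd\H{o}s--R\'enyi graph with edge probability in $[1/n,1/2]$. Sparsity costs a factor $\sqrt{1-\tau_n/4}$ in the advantage over a random cut (Theorem \ref{thm:value}).

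The constant $4$ can be guessed from \cite{KS,MK}, since $\kappa'\alpha_\star(\kappa')\to4$ as $\kappa'\to\infty$. From \cite{KS} we also borrow the plan of correcting an approximate solution, and the use of a barrier in leave-one-out and replacement arguments. Our correction step is different. We turn penalized constraints into exact ones, one at a time, and this requires no estimate that is uniform over dual vectors. The approximate solution is the imaginary part of a single resolvent, and the few atypical columns are fitted by a rank-one matrix. For infeasibility we adapt the nonbacktracking method of Benaych-Georges, Bordenave and Knowles \cite{BBK}; see \cite{DZ} for rectangular matrices and \cite{BC} for matrix-valued weights.

Section \ref{sec:setup} introduces the projected problem. Section \ref{sec:prop} proves the properties of sparse projectors that we need. Section \ref{sec:main} contains the feasibility and optimality theorems, and Section \ref{sec:comp} discusses what they mean for the choice of a projector.

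\section{Projecting Relaxations with Unit Diagonal}\label{sec:setup}

The standard relaxations of \textsc{maxcut} and \textsc{max-2-sat} maximize a linear function $\ip WX$ over matrices $X\succeq0$ with $X_{ii}=1$ for $i=1,\dots,n$. Let $P\in\R^{k\times n}$ have columns $p_1,\dots,p_n$. Substituting $X=P^\top YP$ gives
\begin{equation}\tag{$\mathcal{RP}$}\label{RP}
\max\ \ip{PWP^\top}{Y}\qquad\text{s.t.}\quad p_i^\top Yp_i=1\quad(i=1,\dots,n),\qquad Y\succeq0 .
\end{equation}
The feasible region does not depend on $W$.

Fix a symmetric sub-gaussian random variable $\xi$ with
\[
\E\xi^2=1,\qquad \E\xi^4=\kappa,\qquad \sup_{t>0}\,\Prob[|\xi|\le t]/t<\infty .
\]
Throughout the paper $n\to\infty$, $k=k(n)\le n$ and $\gamma=\gamma(n)\to0$. We put
\[
s=\gamma k,\qquad P_{ji}=\frac{\delta_{ji}\xi_{ji}}{\sqrt s},\qquad \rho=\frac nk,\qquad \tau_n=\frac{\kappa n}{\gamma k^2}=\frac{\kappa\rho}{s},
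\]
where the $\delta_{ji}$ are Bernoulli$(\gamma)$, the $\xi_{ji}$ are copies of $\xi$, and all are independent. Gaussian $\xi$ gives the projector of \cite{DLPV,GPST}, with $\kappa=3$. Random signs give that of \cite{LHC}, with $\kappa=1$. A column \emph{meets} a row if their common entry is nonzero. The proofs will reduce to the case
\begin{equation}\tag{A}\label{A}
\tau_n\to\tau\in[0,\infty),\qquad n(1-\gamma)^k=O(1),
\end{equation}
in which $s\ge(1-o(1))\log n$ and $n=O(sk)=o(k^2)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Constants $c,C>0$ depend only on fixed parameters. We abbreviate ``with probability tending to one'' by w.h.p., and $o_\Prob$ and $O_\Prob$ denote orders in probability. Results stated for arbitrary deterministic sequences of data may also be applied conditionally, whenever the conditioned data satisfy the hypotheses w.h.p. We denote by $\Gamma$ an independent $k\times k$ GOE matrix: it is symmetric and centered Gaussian, with variance $1/k$ off the diagonal and $2/k$ on it. The Bernstein, Chernoff, Efron--Stein and Gaussian Poincar\'e inequalities are used as in \cite{BLM}.

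A random vector $u\in\R^k$ is \emph{shuffled} if it is a uniformly random signed permutation of a deterministic unit vector. Given the sorted absolute values of each column of $P$, the normalized nonzero columns are independent and shuffled. We write
\[
D(u)=\operatorname{diag}(u_1^2,\dots,u_k^2),\qquad B(u)=uu^\top-D(u).
\]
For a family of vectors $u_i$, we abbreviate these by $D_i$ and $B_i$, and write $u_{ij}$ for the coordinates. Note that $\|B_i\|_F\le1$. Independent shuffled vectors $u_1,\dots,u_N$ form a \emph{flat family} if, for a fixed constant $K$,
\begin{equation}\tag{F}\label{F}
\tfrac12\log k\le s=o(k),\qquad N\le Ksk,\qquad |\operatorname{supp}u_i|\le Ks,\qquad \|u_i\|_4^4\le K/s .
\end{equation}

\section{Properties of Sparse Projectors}\label{sec:prop}

We begin with shuffled vectors. Below, $T$ is a deterministic linear map from the symmetric $k\times k$ matrices to a Euclidean space, and $\|T\|_{HS}$ is its Hilbert--Schmidt norm.

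\begin{lemma}\label{lem:mom}
Let $u$ be shuffled, let $S$ be a set of $d<k$ coordinates, and let $x\in\mathbb C^k$ have zero sum. Then
\[
\E\prod_{j\in S}u_j^2\le\frac{(k-d)!}{k!},\qquad
\E\|TB(u)\|^2\le\frac{2\|T\|_{HS}^2}{k(k-1)},\qquad
\E\Big|\sum_jx_ju_j^2\Big|^2\le\frac{\|x\|^2\|u\|_4^4}{k}.
\]
\end{lemma}
\begin{proof}
The products over ordered $d$-tuples of distinct coordinates have equal means, and their sum is at most one. This gives the first bound. Next, $B(u)=\sqrt2\sum_{j<l}u_ju_lE_{jl}$, where the matrices $E_{jl}=(e_je_l^\top+e_le_j^\top)/\sqrt2$ are orthonormal. The random signs make the coefficients orthogonal, so the second bound follows from the first. The last expectation equals $\|x\|^2(\E u_1^4-\E u_1^2u_2^2)$.
\end{proof}

We also need tail bounds that survive a union bound over all columns, even when $s$ is of order $\log k$.

\begin{lemma}\label{lem:tail}
Let $u$ belong to a flat family, and fix $\eta,K'>0$. There is $\epsilon=\epsilon(\eta,K)>0$ such that the following hold for all large $k$.
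\begin{enumerate}
\item[(a)] If $\|TZ\|\le\|Z\|_*$ for all $Z$ and $\|T\|_{HS}^2\le K'sk$, then $\Prob[\|TB(u)\|>\eta]\le k^{-3}$.
\item[(b)] If $x\in[0,1]^k$ and $\sum_jx_j\le\epsilon k$, then $\Prob[\sum_jx_ju_j^2>\eta]\le k^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose first that $s\ge\log^3k$, so that $\|u\|_\infty^2=o(1/\log k)$. By duality, $\|TB(u)\|=\sup_Zu^\top Zu$, where $Z$ ranges over a fixed set of symmetric matrices of norm at most $2$. The function $f(u)=\sup_Z(u^\top(Z+2I)u)^{1/2}$ is convex and $2$-Lipschitz on $\R^k$. Every such function satisfies
\[
\Prob[f(u)\ge\E f(u)+t]\le C\exp(-ct^2/\|u\|_\infty^2).
\]
Indeed, apply Talagrand's convex concentration inequality to the signs, and its version for random permutations \cite[Theorem 3.1]{ACW} to the average of $f$ over the signs. On the unit sphere $f^2=2+\|TB(u)\|$, and Lemma \ref{lem:mom} gives $\E f\le\sqrt2+o(1)$. The claim follows.

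Now let $s<\log^3k$. Call a pair $\{j,l\}$ heavy if $\|TE_{jl}\|>s^{-2}$, and call a coordinate a hub if it lies in more than $\sqrt k$ heavy pairs. There are at most $K's^5k$ heavy pairs, hence at most $2K's^5\sqrt k$ hubs. Place the nonzero entries of $u$ one at a time. An entry is bad if its position is a hub or forms a heavy pair with an earlier position that is not a hub. Given the past, this has probability at most $k^{-1/2+o(1)}$. Thus seven or more entries are bad with probability at most $k^{-7/2+o(1)}$. Otherwise, let $u'$ be $u$ with its bad entries deleted. Its support contains no heavy pair, so
\[
\|TB(u)\|\le s^{-2}\|u'\|_1^2+\|B(u)-B(u')\|_*\le K/s+4\sqrt6\,\|u\|_\infty=o(1).
\]

(b) Let $L=2K/\eta$. The entries with $u_j^2>L/s$ have total squared mass at most $\eta/2$. The contribution of the others, multiplied by $s/L$, is a sum of variables in $[0,1]$ with total mean at most $\epsilon s/L$. These are nonnegative multiples of distinct coordinates of a random permutation of $x$, so they are negatively associated \cite{JP} and the Chernoff bound applies. The probability in question is at most $(2e\epsilon/\eta)^{\eta s/(2L)}$, which is at most $k^{-3}$ for small $\epsilon$.
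\end{proof}

The next lemma will supply our dual certificates. Its proof follows the scheme of \cite{BBK}: an Ihara--Bass identity, then a count of nonbacktracking walks.

\begin{lemma}\label{lem:edge}
Fix $\sigma\ge0$ and $\epsilon\in(0,1/2)$. Let $u_1,\dots,u_N$ be independent and shuffled, with $N\le k^2$ and $k\to\infty$. Let $\bar w_i\ge0$ be deterministic, with $\max_i\bar w_i\to0$ and $\sigma^2+k^{-1}\sum_i\bar w_i^2\le1-\epsilon$. Let $w_i\in[-\bar w_i,\bar w_i]$ be any functions of the array $(|u_{lj}|)_{l,j}$. Then w.h.p.
\begin{equation}\label{eq:edge}
\sigma\Gamma+\sum_iw_iB_i\preceq(1+o(1))\Big((1+\sigma^2)I+\sum_iw_i^2B_i^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
We first take $\sigma=0$ and allow $N\le k^9$. Put $X_i=w_iB_i$ and $\eta=\max_i\bar w_i$. Let $\cN$ be the block matrix with blocks $\cN_{il}=X_l$ for $i\ne l$ and $\cN_{ii}=0$, and let
\[
R(t)=I-\sum_itX_i(I+tX_i)^{-1}.
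\]
If $R(t)x=0$ with $x\ne0$ and $0<t\le1$, then the nonzero vectors $x_i=(I+tX_i)^{-1}x$ satisfy $t\sum_{l\ne i}X_lx_l=x-tX_ix_i=x_i$. Hence $1/t$ is an eigenvalue of $\cN$. If $\cN$ has spectral radius below one, continuity from $R(0)=I$ therefore gives $R(1)\succ0$, and so $\sum_iX_i\preceq I+(1-\eta)^{-1}\sum_iX_i^2$. It remains to prove that $\E\|\cN^\ell\|_F^2\to0$ for $\ell=\lceil11\epsilon^{-1}\log k\rceil$.

The expansion of $\|\cN^\ell\|_F^2$ is a sum over an initial block index and over certain pairs of walks. Each walk has the form $(j_0,i_1,j_1,\dots,i_\ell,j_\ell)$ and alternates between rows $j\le k$ and columns $i\le N$. Consecutive rows differ, consecutive columns differ, and the two walks have the same endpoints $j_0,j_\ell$. A visit to column $i$ contributes $w_i$, and a traversal of the edge $ij$ contributes $u_{ij}$. After averaging over the signs, only pairs that use every edge an even number of times remain.

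Suppose that such a pair spans a graph with $n_r$ rows, $n_c$ columns and $n_e\le2\ell$ edges. Put $g=n_e-n_r-n_c+1$ and $h=2\ell-2n_c$. Every column is visited at least twice, and $h$ counts the additional visits. Both $g$ and $h$ lie in $[0,2\ell]$. Bound $|w_i|$ by $\bar w_i$ and each even power of $u_{ij}$ by $u_{ij}^2$. By Lemma \ref{lem:mom}, all relabelings of the pair together contribute at most
\begin{equation}\label{eq:shape}
k^{n_r}\big((1-\epsilon)k\big)^{n_c}\eta^h(k-2\ell)^{-n_e}\le2k^{1-g}(1-\epsilon)^\ell(2\eta)^h .
\end{equation}

We now count pairs up to relabeling. All vertices except possibly $j_0,j_\ell$ have degree at least two, and $\sum_v(\deg v-2)=2g-2$. So at most $2g$ vertices have degree three or more. Call them branch vertices; their degrees sum to at most $6g$, and no degree exceeds $2g+2$. Suppressing the vertices of degree two other than $j_0,j_\ell$ leaves at most $2g+2$ vertices and $3g+1$ edges. Recording the endpoints and original length of each edge shows that there are at most $\ell^{C(g+1)}$ graphs with $j_0,j_\ell$ marked.

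In a given graph, the walks have a choice only at their first steps and when leaving a branch vertex. The edges at branch vertices involve at most $6g$ columns. These receive at most $12g+h$ visits, each consisting of two steps. The graph thus carries at most $(2g+2)^{24g+2h+2}$ pairs. With \eqref{eq:shape} we obtain
\[
\E\|\cN^\ell\|_F^2\le2Nk(1-\epsilon)^\ell\sum_{0\le g,h\le2\ell}k^{-g}\ell^{C(g+1)}\big(2\eta(2g+2)^2\big)^h .
\]
Since $\ell=O(\log k)$, there is a constant $g_0$ with $(2g+2)^{4\ell}\le k^{g/2}$ for $g\ge g_0$. For $g<g_0$ and large $k$ we have $2\eta(2g+2)^2\le1$. The sum is therefore $\ell^{O(1)}$, and the whole expression is at most $k^{-1}\ell^{O(1)}\to0$.

For $\sigma>0$, append $k^8$ independent uniform vectors from $\{\pm k^{-1/2}\}^k$, each with weight $\omega=\sigma k^{-7/2}$, and apply the case just proved. Let $\Gamma'$ be the sum of the new matrices $\omega B$. For the new vectors $B^2=(1-2/k)B+(1/k-1/k^2)I$, and $\|\Gamma'\|_F=O_\Prob(\sqrt k)$. Hence the new squares sum to at most $(\sigma^2+o(1))I$ w.h.p. This proves \eqref{eq:edge} with $\Gamma'$ in place of $\sigma\Gamma$.

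Given $u_1,\dots,u_N$, this inequality is a convex condition on $\Gamma'$. By Bentkus's theorem \cite{Ben}, the normalized sum of $M$ independent copies of a centered isotropic vector $x\in\R^d$ is within $Cd^{1/4}M^{-1/2}\E\|x\|^3$ of the standard Gaussian on every convex set. Here $x$ is the vector of pairwise products of $k$ signs, $d=\binom k2$ and $M=k^8$, so the error is $O(k^{-1/2})$. We may thus replace $\Gamma'$ by the off-diagonal part of $\sigma\Gamma$. The diagonal part has norm $o_\Prob(1)$.
\end{proof}

We now turn to $P$ itself. A column $p$ is \emph{regular} if
\[
\big|\|p\|^2-1\big|\le s^{-1/3}\qquad\text{and}\qquad\|p\|_4^4\le2\kappa/s .
\]
Put $\beta_i^\circ=\|p_i\|^{-2}-1$ for regular columns and $\beta_i^\circ=0$ for the others.

\begin{lemma}\label{lem:basic}
Under \eqref{A}, the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every column has norm at most $C$ and at most $10s$ nonzero entries. Every row has at most $Cs^2$ nonzero entries.
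\item[(b)] At most $ke^{-s^{0.3}}$ columns are irregular, and they meet at most $ke^{-s^{0.3}}$ rows.
\item[(c)] $\|\beta^\circ\|^2=(\tau+o(1))k$ and $\sum_i\beta_i^\circ=o(\sqrt{nk})$.
\item[(d)] If $\rho\to\infty$, then $\Sigma=PP^\top$ satisfies $\|\Sigma-\rho I\|=o(\rho)$, and every feasible $Y$ has $\Tr Y=(1+o(1))k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Bernstein's inequality, a sum $S$ of $M$ independent copies of $\delta\xi^2$ satisfies
\begin{equation}\label{eq:bern}
\Prob[|S-\gamma M|\ge t\gamma M]\le2\exp(-c\gamma M\min\{t,t^2\}).
\end{equation}
This and the Chernoff bound give (a), because $\gamma n=s\rho=O(s^2)$.

A column contains a nonzero entry with $|\xi|>s^{1/6}$ with probability at most $2se^{-cs^{1/3}}$. Apply Bernstein's inequality to the variables $\delta\xi^4$ truncated at $s^{2/3}$, and use \eqref{eq:bern} with $t=s^{-1/3}$. A column is then irregular with probability at most $e^{-cs^{1/3}}$, and Markov's inequality with (a) gives (b).

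The independent centered variables $z_i=\|p_i\|^2-1$ have $\E z_i^2=(\kappa-\gamma)/s$ and $\E z_i^4=O(s^{-2})$. Hence $\|z\|^2=(\tau+o_\Prob(1))k$ and $\sum_iz_i=O_\Prob(\sqrt{n/s})$. On regular columns $\beta_i^\circ=-(1+o(1))z_i$. So (a) and (b) give $\|\beta^\circ+z\|^2=o(k)$, and (c) follows.

For (d), let $\Sigma_d$ be the diagonal part of $\Sigma$. Since $s\rho/\log k\to\infty$, \eqref{eq:bern} gives $\|\Sigma_d-\rho I\|=o(\rho)$. Condition on the sorted absolute values of each column. Apply Lemma \ref{lem:edge} to the normalized nonzero columns, with $\sigma=0$ and $w_i=\pm c\rho^{-1/2}\|p_i\|^2$ for a small $c$. As $B_i^2\preceq2u_iu_i^\top+2D_i$, we get
\[
\pm c\rho^{-1/2}(\Sigma-\Sigma_d)\preceq2I+C\rho^{-1}(\Sigma+\Sigma_d).
\]
Thus $\|\Sigma-\Sigma_d\|\le C\sqrt\rho+C\rho^{-1/2}\|\Sigma-\Sigma_d\|$, and $\|\Sigma-\Sigma_d\|=O(\sqrt\rho)$. Finally, every feasible $Y$ satisfies $\ip\Sigma Y=n$.
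\end{proof}

Near $s=\log n$, some columns have very few entries and a very small norm. They force $Y$ to be large on a few rows, and this affects every other column meeting those rows. We damp the effect along a tree.

Call a column \emph{short} if at most $s^{0.95}$ of its entries have absolute value at least $s^{-0.54}$. Consider the bipartite graph on rows and columns whose edges are the nonzero entries. Let $\cI_1$ be the set of columns within distance $16$ of a short column, and let $\cI$ consist of $\cI_1$ and all irregular columns. Let $\cJ_1$ and $\cJ$ be the sets of rows met by $\cI_1$ and $\cI$.

\begin{lemma}\label{lem:exc}
Under \eqref{A}, w.h.p.\ either $P$ has a zero column or the following holds. The set $\cJ$ has $o(k)$ rows and is met by $o(k)$ columns. There is a vector $v$, supported on $\cJ$ and determined by the columns in $\cI$, such that $\|v\|^2\le k$,
\[
\ip v{p_i}=1\quad(i\in\cI),\qquad\text{and}\qquad\max_{i\notin\cI}\big(|\ip v{p_i}|+\|p_i|_{\cJ}\|\big)=o(1).
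\]
\end{lemma}
\begin{proof}
The number of entries of size at least $s^{-0.54}$ in a column is binomial with mean $(1-o(1))s$. So a column is short with probability at most $e^{-(1-o(1))s}\le n^{-1+o(1)}$, even if a bounded number of its entries are ignored. If $s\ge\log^4n$, this and Lemma \ref{lem:basic}(b) show that $\cI$ is empty w.h.p., and we take $v=0$.

Assume now that $s<\log^4n$, so that $k=n^{1-o(1)}$ and $\gamma=n^{-1+o(1)}$. W.h.p.\ there are at most $n^{o(1)}$ short columns, and Lemma \ref{lem:basic} gives $|\cJ_1|\le n^{o(1)}$ and $s^2|\cJ|=o(k)$. This proves the first assertion. Three further facts hold w.h.p.

\emph{First, the balls of radius $18$ around the short columns are disjoint trees.} Otherwise some connected subgraph, with $a$ vertices and $e\le37$ edges, contains $h\in\{1,2\}$ designated short columns with $a-e-h\le-1$. The expected number of such subgraphs is at most $n^{a-e-h+o(1)}\to0$.

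\emph{Second, every nonzero column has $\|p\|_\infty>s^{-5/2}$.} With $\pi=\Prob[|\xi|\le s^{-2}]=O(s^{-2})$, a given column violates this with probability at most
\[
s\pi(1-\gamma+\gamma\pi)^{k-1}=O\big(s^{-1}(1-\gamma)^k\big)=o(1/n).
\]

\emph{Third, every column shares at most $s^{3/4}$ rows with the irregular columns other than itself.} The set of rows met by those columns is independent of the given one, and w.h.p.\ all these sets have size at most $ke^{-s^{0.3}}$. A fixed set of that size is met in more than $s^{3/4}$ rows with probability at most $(se^{-s^{0.3}})^{s^{3/4}}=o(1/n)$.

Note also that a column that is not short keeps $\ell_1$ norm at least $s^{0.4}$ after any $2s^{3/4}$ of its entries are deleted.

We build $v$ outward from each short column $p$. On its support put $v=\sgn(p)/\|p\|_1$. Next take a column $p_i$ at distance $2h$ from it, where $1\le h\le8$. Let $j$ be its parent row, and let $p_i'$ be $p_i$ with that entry deleted. On the support of $p_i'$ put
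\[
v=(1-v_jP_{ji})\,\sgn(p_i')/\|p_i'\|_1 .
\]
This defines $v$ on $\cJ_1$, and $\ip v{p_i}=1$ for $i\in\cI_1$. Let $M_h$ be the largest $|v_j|$ at distance $2h+1$. Then $M_0\le s^{5/2}$ and $M_h\le(1+CM_{h-1})s^{-0.4}$, so $M_8=O(s^{-0.4})$. By the first fact, a column outside $\cI_1$ meets $\cJ_1$ in at most one row, which is at distance $17$.

Each column $p_i$ in $\cI\setminus\cI_1$ thus shares at most $s^{3/4}+1$ rows with the rest of $\cI$. On its remaining rows, let $v$ be the multiple of $\sgn(p_i)$ that makes $\ip v{p_i}=1$, with $v=0$ on all rows not otherwise assigned. This multiple is $O(s^{-0.4})$. In particular $\|v\|^2\le s^5|\cJ_1|+|\cJ|\le k$.

Finally, a column $p_i$ outside $\cI$ is regular. It meets $\cJ$ in at most $2s^{3/4}$ rows, and on these $|v_j|=O(s^{-0.4})$. H\"older's inequality and $\|p_i\|_4=O(s^{-1/4})$ give $\|p_i|_{\cJ}\|_1=O(s^{5/16})$ and $\|p_i|_{\cJ}\|=O(s^{-1/16})$. Since $5/16<0.4$, the proof is complete.
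\end{proof}

\section{Feasibility and Optimal Value of the Projected Problem}\label{sec:main}

After normalizing the columns, the constraints take the form $u_i^\top Yu_i=1+\beta_i$. We first solve such systems for a flat family, assuming that $\beta\in\R^N$ is deterministic, $\sigma>0$ is fixed, and
\begin{equation}\label{eq:beta}
\|\beta\|_\infty\to0,\qquad\|\beta\|^2/k\to\tau,\qquad V:=\sigma^2+\tau<4 .
\end{equation}
We track the Gaussian objective $\ip\Gamma Y$ at the same time, since it will give the optimal value. Define
\[
r_i(Y)=u_i^\top Yu_i-1-\beta_i,\qquad
\mathcal E(Y)=\sum_j(Y_{jj}-1)^2+\frac1k\big(\ip\Gamma Y-\sigma k\big)^2 .
\]

\begin{lemma}[Approximate solution]\label{lem:approx}
Assume \eqref{F} and \eqref{eq:beta}. There are constants $0<a<1<b$ such that w.h.p.\ some $Y_0$ satisfies $\Tr Y_0=k$, $aI\preceq Y_0\preceq bI$ and $\mathcal E(Y_0)+\sum_ir_i(Y_0)^2=o(k)$.
\end{lemma}
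\begin{proof}
Since $V<4$, we can choose $a\in(0,1)$ and $m_0\in\mathbb C$ with $\re m_0=-1/(2-2a)$, $\im m_0>0$ and $V|m_0|^2<1$. Then $z=-1/m_0-Vm_0$ has positive imaginary part. Put
\[
H=\sigma\Gamma+\sum_i\beta_iB_i,\qquad G=(H-zI)^{-1},\qquad m=\frac1k\Tr G .
\]
Define $G_i$ and $m_i$ in the same way with the $i$th summand omitted. All these resolvents have norm at most $1/\im z$. The resolvent identity and $\|D_i\|_F=o(1)$ give, deterministically and uniformly in $i$,
\begin{equation}\label{eq:res}
\|G-G_i+\beta_iG_iu_iu_i^\top G_i\|_F\le o(1)|\beta_i|,\qquad|m-m_i|\le o(1)|\beta_i| .
\end{equation}

We first show that the diagonal of $G$ is nearly constant. Averaging over the signs of $u_i$ gives
\[
\E\|G_iu_i\|_4^4\le3\,\E\sum_j\Big(\sum_l|(G_i)_{jl}|^2u_{il}^2\Big)^2\le C\|u_i\|_\infty^2=o(1).
\]
By the Poincar\'e inequality, the variance of $G_{jj}$ with respect to $\Gamma$ is $O(1/k)$. The Efron--Stein inequality and \eqref{eq:res} now yield
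\[
\sum_j\operatorname{Var}G_{jj}\le O(1)+\sum_i\beta_i^2\big(2\E\|G_iu_i\|_4^4+o(1)\big)=o(k).
\]
By symmetry $\E G_{jj}$ does not depend on $j$, so $\E\sum_j|G_{jj}-m|^2=o(k)$. By \eqref{eq:res}, the same holds for $G_i$ and $m_i$, uniformly in $i$.

Let $\varepsilon_i=|\Tr(B_iG_i)|+|\Tr(D_iG_i)-m_i|$. Since $u_i$ is independent of $G_i$, Lemma \ref{lem:mom} gives $\E\varepsilon_i^2=O(1/k)+o(1/s)=o(1/s)$. Hence $\sum_i\varepsilon_i^2=o_\Prob(k)$. By \eqref{eq:res}, both $|u_i^\top Gu_i-m+m^2\beta_i|$ and $|\Tr(D_iG)-m|$ are at most $C\varepsilon_i+o(1)|\beta_i|$. Therefore
\begin{equation}\label{eq:uGu}
\sum_i|u_i^\top Gu_i-m+m^2\beta_i|^2=o_\Prob(k),\qquad\sum_i\beta_i\Tr(B_iG)=-\tau km^2+o_\Prob(k).
\end{equation}
Gaussian integration by parts gives $\E_\Gamma\Tr(\Gamma G)=-\frac\sigma k\E_\Gamma[(\Tr G)^2+\Tr G^2]$. By the Poincar\'e inequality, $\Tr G$ and $\Tr(\Gamma G)$ have variance $O(1)$ with respect to $\Gamma$. Thus
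\begin{equation}\label{eq:GammaG}
\Tr(\Gamma G)=-\sigma km^2+o_\Prob(k).
\end{equation}
Taking the trace of $HG=I+zG$ now gives $Vm^2+zm+1=o_\Prob(1)$. The roots of this quadratic are $m_0$ and $1/(Vm_0)$. The latter lies in the lower half-plane and $\im m>0$, so $m\to m_0$ in probability.

Set $Y_0=aI+(1-a)\im G/\im m$. It has trace $k$, and $0\preceq\im G\preceq I/\im z$ gives the spectral bounds. Moreover,
\[
(1-a)\im(-m^2)/\im m=-2(1-a)\re m\to1 .
\]
Taking imaginary parts in the diagonal estimate, in \eqref{eq:uGu} and in \eqref{eq:GammaG} proves the last claim.
\end{proof}

The next step removes the error. We penalize the constraints heavily and then enforce them one by one. Each step is cheap because the constraint being enforced is independent of all the others.

\begin{proposition}[Exact solution]\label{prop:exact}
Assume \eqref{F} and \eqref{eq:beta}. W.h.p.\ there is $Y\succ0$ with $u_i^\top Yu_i=1+\beta_i$ for every $i$ and $\ip\Gamma Y=(\sigma+o(1))k$.
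\end{proposition}
\begin{proof}
With $b$ as in Lemma \ref{lem:approx}, let
\[
\Phi(Y)=-\log\det\Big(\frac Y{2b}\Big)-\log\det\Big(I-\frac Y{2b}\Big)
\]
for $0\prec Y\prec2bI$, and let $\Phi=+\infty$ elsewhere. Note that $\Phi\ge0$. For $\lambda>0$ and $t=0,\dots,N$, define
\[
F_t=\inf\Big\{\Phi(Y)+\lambda\mathcal E(Y)+\lambda\sum_{i>t}r_i(Y)^2\ :\ \Tr Y=k,\ \ r_i(Y)=0\text{ for }i\le t\Big\}.
\]
By Lemma \ref{lem:approx}, there are a constant $L$ and a deterministic sequence $\lambda\to\infty$ such that $F_0\le Lk$ w.h.p. It suffices to prove that $F_N\le(L+1)k$ w.h.p., since a minimizer then satisfies all the constraints and has $\mathcal E=o(k)$.

Fix $t\ge1$, and let $F_t^\circ$ be the value of the problem defining $F_t$ with the constraint $r_t=0$ removed. This problem is independent of $u=u_t$, and $F_t^\circ\le F_{t-1}$. Condition on everything except $u$, and suppose that the event $\Omega_t=\{F_t^\circ\le(L+1)k\}$ holds. Let $Y^\circ$ be the unique minimizer, and put
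\[
x_t=r_t(Y^\circ)=\ip{B(u)}{Y^\circ}+\sum_j(Y^\circ_{jj}-1)u_j^2-\beta_t .
\]
We have $\|Y^\circ\|\le2b$, $\Tr Y^\circ=k$ and $\sum_j|Y_{jj}^\circ-1|\le k\sqrt{(L+1)/\lambda}=o(k)$. For each fixed $\delta>0$, Lemmas \ref{lem:mom} and \ref{lem:tail} give
\begin{equation}\label{eq:xt}
\E_ux_t^2\le C(1/s+\beta_t^2),\qquad\Prob_u[|x_t|>\delta/8]\le2k^{-3}.
\end{equation}

We now find a direction that changes $r_t$ and no other constraint or penalty. Let $Q$ be the spectral projector of $Y^\circ$ for the interval $[\delta,2b-\delta]$. The bound on $\Phi(Y^\circ)$ gives $\Tr(I-Q)\le(L+1)k/\log(2b/\delta)$. Fix $\delta$ so small that Lemma \ref{lem:tail}(b), with $\eta=1/10$, applies to the diagonal of $I-Q$. Let $\Pi$ be the orthogonal projector, in the space of symmetric matrices, onto the span of
\[
Qe_je_j^\top Q\quad(j\le k),\qquad Q\Gamma Q,\qquad Qu_iu_i^\top Q\quad(i\ne t).
\]
Then $\|\Pi\|_{HS}^2\le N+k$. Split $uu^\top=B(u)+D(u)$ and recall that $\|D(u)\|_F=o(1)$. By Lemma \ref{lem:tail}, with probability at least $1-3k^{-3}$,
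\begin{equation}\label{eq:dir}
u^\top(I-Q)u\le\tfrac15,\qquad\|\Pi(uu^\top)\|_F\le\tfrac15 .
\end{equation}
Since $\Pi(uu^\top)=\Pi(Quu^\top Q)$, the matrix $\Delta_0=Quu^\top Q-\Pi(uu^\top)$ is orthogonal to the span and has Frobenius norm at most one. Under \eqref{eq:dir},
\[
u^\top\Delta_0u=\|Qu\|^4-\|\Pi(uu^\top)\|_F^2\ge\tfrac35 .
\]
So $\Delta=\Delta_0/(u^\top\Delta_0u)$ satisfies $\Delta=Q\Delta Q$, $\|\Delta\|_F\le2$ and $u^\top\Delta u=1$. Moving along $\Delta$ preserves the trace, $\mathcal E$, and every $r_i$ with $i\ne t$.

By minimality, the derivative of $\Phi$ along $\Delta$ vanishes at $Y^\circ$. For $|y|\le\delta/4$, the matrix $Y^\circ+y\Delta$ differs from $Y^\circ$ only on the range of $Q$, where its eigenvalues stay in $[\delta/2,2b-\delta/2]$. The second derivative of $\Phi$ along this segment is therefore at most $32/\delta^2$.

Let $h(x)$ be the value of the problem defining $F_t^\circ$ with the added constraint $r_t(Y)=x$. This function is convex, and we have shown that
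\[
F_t^\circ\le h(x)\le F_t^\circ+A(x-x_t)^2\quad\text{for }|x-x_t|\le\delta/4,\qquad A=16/\delta^2 .
\]
If $|x_t|\le\delta/8$, then $h$ has a subgradient $g$ at zero, and $|g|y\le A(y+|x_t|)^2$ for $0<y\le\delta/8$. Taking $y=|x_t|$, or $y\to0$ if $x_t=0$, gives $|g|\le4A|x_t|$. Since $F_t=h(0)$,
\begin{equation}\label{eq:step}
F_{t-1}=\inf_x\{h(x)+\lambda x^2\}\ge h(0)-\frac{g^2}{4\lambda}\ge F_t-\frac{4A^2x_t^2}{\lambda}.
\end{equation}

Put $x_t=0$ off $\Omega_t$. With probability at least $1-5Nk^{-3}\to1$, inequality \eqref{eq:step} holds for every $t$ for which $\Omega_t$ occurs. By \eqref{eq:xt}, $\E\sum_tx_t^2=O(k)$, so w.h.p.\ $4A^2\lambda^{-1}\sum_tx_t^2\le k$. On these events and $\{F_0\le Lk\}$, induction gives
\[
F_t\le Lk+4A^2\lambda^{-1}\sum_{i\le t}x_i^2\le(L+1)k
\]
for all $t$, because the bound for $t-1$ implies $\Omega_t$.
\end{proof}

We can now return to \eqref{RP} and bound its Gaussian objective from both sides.

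\begin{proposition}\label{prop:lower}
Assume \eqref{A}, and let $\sigma>0$ satisfy $\sigma^2+\tau<4$. W.h.p.\ either $P$ has a zero column, or \eqref{RP} has a feasible $Y$ with $\ip\Gamma Y=(\sigma+o(1))k$.
\end{proposition}
\begin{proof}
Take $\cI$, $\cJ$ and $v$ from Lemma \ref{lem:exc}, and let $k'=k-|\cJ|=(1-o(1))k$. For $i\notin\cI$, let $\tilde p_i\in\R^{k'}$ be the part of $p_i$ outside $\cJ$, and define
\[
u_i=\frac{\tilde p_i}{\|\tilde p_i\|},\qquad1+\beta_i=\frac{1-\ip v{p_i}^2}{\|\tilde p_i\|^2}.
\]
These columns are regular. By Lemmas \ref{lem:basic} and \ref{lem:exc}, the bounds in \eqref{F} hold and $\|\beta\|_\infty=o(1)$. Also $\beta_i=\beta_i^\circ$ except on the $o(k)$ columns that meet $\cJ$. Hence $\|\beta\|^2=(\tau+o(1))k'$.

It remains to obtain independence. For a fixed set of rows $J$, consider the finite group that acts on each column separately by a signed permutation of the coordinates outside $J$. It preserves the law of $P$. On the event $\{\cJ=J\}$ it changes neither the rows in $J$, nor the columns in $\cI$, nor which columns are short or irregular. So it preserves this event, as well as $\cI$, $v$, $\beta$ and the bounds above. Given $\cJ$ and the orbit of $P$, the matrix $P$ is uniform on that orbit. The $u_i$ are then independent and shuffled.

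Apply Proposition \ref{prop:exact} conditionally, with the GOE matrix obtained by restricting $\sqrt{k/k'}\,\Gamma$ to the coordinates outside $\cJ$. Extend the resulting solution $Y'$ by zeros. Then $Y=vv^\top+Y'$ satisfies all $n$ constraints. Finally $v^\top\Gamma v=O_\Prob(\sqrt k)$, because $v$ is independent of $\Gamma$ and $\|v\|^2\le k$.
\end{proof}

\begin{proposition}\label{prop:upper}
Assume \eqref{A} and $\rho\to\infty$. Let $\sigma\ge0$ and $V=\sigma^2+\tau>0$. W.h.p.\ every feasible $Y$ of \eqref{RP} satisfies
\[
\sigma\ip\Gamma Y\le\big(2\sqrt V-\tau+o(1)\big)k .
\]
\end{proposition}
\begin{proof}
Condition on the sorted absolute values of each column. We use only the regular columns, and put $u_i=p_i/\|p_i\|$. Let $y_i$ be $\beta_i^\circ$ minus its average over these columns. By Lemma \ref{lem:basic},
\[
|y_i|=O(s^{-1/3}),\qquad\sum_iy_i=0,\qquad\sum_iy_i(1+\beta_i^\circ)=\sum_iy_i^2=(\tau+o(1))k .
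\]

The diagonal entry $d_j=\sum_iy_iu_{ij}^2$ has mean zero and variance $O(1/s)$, and its independent summands are $O(s^{-5/6})$. Bernstein's inequality gives $\Prob[d_j>s^{-1/4}]\le e^{-c\sqrt s}$. So w.h.p.\ at most $k/s^3$ rows have $d_j>s^{-1/4}$, and by Lemma \ref{lem:basic}(a) they are met by $o(k)$ columns. Put $y_i'=-|y_i|$ on those columns and $y_i'=y_i$ on the others. The new weights depend only on absolute values of entries, and $\sum_iy_i'D_i\preceq s^{-1/4}I$.

A feasible $Y$ has $u_i^\top Yu_i=1+\beta_i^\circ$, and $\Tr Y=(1+o(1))k$ by Lemma \ref{lem:basic}(d). Hence
\begin{equation}\label{eq:lin}
\Big\langle\sum_iy_i'B_i,Y\Big\rangle\ge\sum_iy_i'(1+\beta_i^\circ)-s^{-1/4}\Tr Y=(\tau+o(1))k .
\end{equation}
Next, $\sum_iy_i^2u_{ij}^4\le Cs^{-7/6}\Sigma_{jj}=O(s^{-1/6})$ for every $j$. We also have
\[
B_i^2\preceq(1+s^{-1/12})u_iu_i^\top+(1+s^{1/12})D_i^2 .
\]
Together these give
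\begin{equation}\label{eq:quad}
\Big\langle\sum_iy_i^2B_i^2,Y\Big\rangle\le(\tau+o(1))k .
\end{equation}
Fix $0<t<V^{-1/2}$, and apply Lemma \ref{lem:edge} with $w_i=ty_i'$, $\bar w_i=t|y_i|$ and $t\sigma$ in place of $\sigma$. Taking the inner product with $Y$ and using \eqref{eq:lin} and \eqref{eq:quad}, we get
\[
t\big(\sigma\ip\Gamma Y+\tau k\big)\le(1+t^2V+o(1))k .
\]
Let $t$ approach $V^{-1/2}$ to conclude.
\end{proof}

\begin{theorem}[Exact Feasibility]\label{thm:feas}
Let $P$ be the projector of Section \ref{sec:setup}, with $k\le n$, $n\to\infty$ and $\gamma\to0$.
\begin{enumerate}
\item[(a)] If $\limsup\kappa n/(\gamma k^2)<4$, then w.h.p.\ \eqref{RP} is feasible if and only if $P$ has no zero column.
\item[(b)] If $\liminf\kappa n/(\gamma k^2)>4$, then w.h.p.\ \eqref{RP} is infeasible.
\end{enumerate}
\end{theorem}
\begin{proof}
A zero column makes \eqref{RP} infeasible, and the number of zero columns is binomial with mean $n(1-\gamma)^k$. If this mean tends to infinity, both claims hold. By passing to subsequences we may therefore assume that it is bounded, and in particular that $s\to\infty$.

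In case (a) we may also assume that $\tau_n\to\tau<4$. Proposition \ref{prop:lower} with a small $\sigma$ gives the claim. In case (b), fix $\tau$ with $4<\tau<\liminf\tau_n$, and keep only the first $n'=\lfloor\tau sk/\kappa\rfloor\le n$ columns. They satisfy \eqref{A}, and $n'/k\to\infty$. By Proposition \ref{prop:upper} with $\sigma=0$, a feasible point would force $0\le2\sqrt\tau-\tau+o(1)$, which is false.
\end{proof}

\begin{corollary}\label{cor:thr}
In the setting of Theorem \ref{thm:feas}, let $\gamma_c=\max\{\log n/k,\ \kappa n/(4k^2)\}$ and fix $\epsilon>0$. Then \eqref{RP} is feasible w.h.p.\ if $\gamma\ge(1+\epsilon)\gamma_c$, and infeasible w.h.p.\ if $\gamma\le(1-\epsilon)\gamma_c$. If $k\ge(\kappa/4+\epsilon)n/\log n$ and $\gamma=(\log n+x)/k$ for a fixed $x\in\R$, then
\[
\Prob[\eqref{RP}\text{ is feasible}]\to\exp(-e^{-x}).
\]
\end{corollary}
\begin{proof}
The mean number of zero columns tends to zero if $s\ge(1+\epsilon)\log n$, and to infinity if $s\le(1-\epsilon)\log n$. In the last case it tends to $e^{-x}$, since $\gamma^2k\to0$, and we have $\limsup\tau_n<4$. Now apply Theorem \ref{thm:feas}, along subsequences if necessary.
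\end{proof}

We now compute the value above the threshold. For a graph with edge set $E$, let $\mathrm{val}$ be the value of \eqref{RP} when $W$ is one quarter of the Laplacian. In this normalization a uniformly random cut has expected size $|E|/2$. The last step of the proof is a Lindeberg replacement, as used for the unprojected relaxation in \cite{MS} and with a barrier in \cite{KS}.

\begin{theorem}[Optimal Value]\label{thm:value}
Let $P$ be the projector of Section \ref{sec:setup}, with $k=o(n)$, $\gamma\to0$, $n(1-\gamma)^k\to0$ and $\kappa n/(\gamma k^2)\to\tau<4$. For an independent Erd\H{o}s--R\'enyi graph on $n$ vertices with edge probability $q=q(n)\in[1/n,1/2]$,
\[
\mathrm{val}=\frac{|E|}2+(1+o_\Prob(1))\,\frac n2\sqrt{q(1-q)k}\ \sqrt{1-\frac\tau4}.
\]
\end{theorem}
\begin{proof}
We work on the event, which holds w.h.p., that the feasible region $\mathcal F$ of \eqref{RP} is nonempty and that Lemma \ref{lem:basic}(d) applies. Then $\mathcal F$ is compact. Proposition \ref{prop:lower} with $\sigma\uparrow\sqrt{4-\tau}$, and Proposition \ref{prop:upper} with $\sigma=\sqrt{4-\tau}$, give
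\begin{equation}\label{eq:width}
\max_{Y\in\mathcal F}\ip\Gamma Y=\big(\sqrt{4-\tau}+o_\Prob(1)\big)k .
\end{equation}

Let $A$ be the adjacency matrix. Put $Z_{il}=(q-A_{il})/\sqrt{q(1-q)}$ for $i\ne l$, $Z_{ii}=0$, and $\mu=\sqrt{q/(1-q)}\le1$. The entries of $Z$ above the diagonal are independent, centered and of unit variance, with $\E|Z_{il}|^3\le\sqrt{2n}$. We have
\[
\mathrm{val}=\frac{|E|}2+\frac{\sqrt{q(1-q)}}4\big(M(Z)+\mu n\big),\qquad M(Z)=\max_{Y\in\mathcal F}\ip{Z-\mu\one\one^\top}{P^\top YP}.
\]
We must show that $M(Z)/(n\sqrt k)\to\sqrt{4-\tau}$ in probability.

We will twice use the following observation. If $Y\in\mathcal F$ is chosen as a function of $\Gamma$ and the matrices $p_ip_i^\top$, then averaging over the signs of the columns shows that the nonnegative number $\one^\top P^\top YP\one$ has conditional mean $n$. It is therefore $O_\Prob(n)$.

First replace $Z$ by $Z^g$, the off-diagonal part of $\sqrt n\,\Gamma_n$, where $\Gamma_n$ is an $n\times n$ GOE matrix. Restoring the diagonal changes $M$ by $O_\Prob(\sqrt n)$. The matrix $\Sigma^{-1/2}P$ has orthonormal rows, so
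\[
\sqrt n\,P\Gamma_nP^\top=\sqrt k\,\Sigma^{1/2}\Gamma\Sigma^{1/2}
\]
for a $k\times k$ GOE matrix $\Gamma$ independent of $P$. By Lemma \ref{lem:basic}(d) and $\|\Gamma\|=O_\Prob(1)$, uniformly on $\mathcal F$,
\[
\ip{Z^g}{P^\top YP}=\rho\sqrt k\,\big(\ip\Gamma Y+o_\Prob(k)\big).
\]
The term involving $\mu$ is nonpositive, and it is $O_\Prob(n)$ at a maximizer in \eqref{eq:width}. This proves the claim for $Z^g$.

To compare $Z$ with $Z^g$, fix $P$. Let $U$ be the span of the ranges of the matrices in $\mathcal F$. On $\mathcal F$, let $\phi(Y)$ be $-\log\det(Y|_U)$, shifted to have minimum zero, and let $Y_*$ be its minimizer. With $\epsilon=\rho^{-1/8}$ and $\zeta=\epsilon n/\sqrt k$, define
\[
f(Z)=\max_{Y\in\mathcal F}\big\{\ip{Z-\mu\one\one^\top}{P^\top YP}-\zeta\phi(Y)\big\}.
\]
For $Y\in\mathcal F$ we have $\phi((1-\epsilon)Y+\epsilon Y_*)\le k\log(1/\epsilon)$. The linear objective at $Y_*$ is $O_\Prob(n)$, by the observation above and because the entries of $P^\top Y_*P$ lie in $[-1,1]$. Hence, for both $Z$ and $Z^g$,
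\begin{equation}\label{eq:sand}
(1-\epsilon)M-o_\Prob(n\sqrt k)\le f\le M .
\end{equation}

Let $X=P^\top YP$, where $Y$ attains the maximum defining $f$, and differentiate $f$ in the direction $S=e_ie_l^\top+e_le_i^\top$, $i\ne l$. Then $|f'|=2|X_{il}|\le2$. The second derivative is given by the inverse Hessian of $\zeta\phi$ on the affine hull of $\mathcal F$. Dropping the affine constraints can only increase it, so
\[
0\le f''\le\zeta^{-1}\Tr(SXSX)\le4/\zeta .
\]
The function $\phi$ is self-concordant, and the Legendre transform of a nondegenerate self-concordant function is self-concordant \cite[Theorem 2.4.1]{NN}. That is, its third derivative in any direction is at most twice the $3/2$ power of the second in absolute value. This gives $|f'''|\le16/\zeta^2$.

Let $\psi$ be a bounded function with three bounded derivatives. The third derivative of $\psi(f/(n\sqrt k))$ in the direction $S$ is $O(\zeta^{-2}/(n\sqrt k))$. Replace the entries of $Z$ by those of $Z^g$ one at a time. The first two moments agree, so Taylor's formula bounds the total change in $\E\psi(f/(n\sqrt k))$ by
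\[
C\,n^2\sqrt n\,\frac{\zeta^{-2}}{n\sqrt k}=C\rho^{-1/4}\to0 .
\]
Together with \eqref{eq:sand} and the Gaussian case, this proves the theorem.
\end{proof}

\section{Computational Consequences}\label{sec:comp}

These results give a rule for choosing a sparse projector before solving anything. By Corollary \ref{cor:thr}, the projector needs about
\[
\max\Big\{n\log n,\ \frac{\kappa n^2}{4k}\Big\}
\]
nonzero entries. Reducing $k$ requires no additional entries until $k$ reaches $\kappa n/(4\log n)$. Below that point, halving $k$ doubles their number. When the second term dominates for both laws, random signs need one third of the density of Gaussian entries. For $k=O(\sqrt n)$, and in particular for $k=O(\log n)$, every vanishing density gives an infeasible problem w.h.p.

In the setting of Theorem \ref{thm:value}, there is little to gain from going far above the threshold. At $\gamma=\kappa n/k^2$, which is four times the second term of $\gamma_c$, the advantage over a random cut is already a fraction $\sqrt3/2$ of its value at $\tau=0$.

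These statements are asymptotic, and a margin is needed at practical sizes. For $n=10^4$ and Gaussian entries, $\gamma_c$ is about $0.9\%$ at $k=1000$ and $3\%$ at $k=500$. The transitions reported in \cite[Table 4]{GPST} lie between $1\%$ and $2\%$, and between $6\%$ and $7\%$. Halving $k$ there raises the required density by a factor of at least three. The formula for $\gamma_c$ gives a factor of about $3.3$, whereas the logarithmic term alone gives two.

\section{Conclusion}

For unit-diagonal relaxations and the sparse projectors considered here, exact feasibility has two obstructions. One is a zero column. The other is the fluctuation of the column norms, which becomes too large for a positive semidefinite matrix to absorb when $\sum_i(\|p_i\|^2-1)^2$ passes $4k$. On random graphs with $k=o(n)$, the same quantity determines how much of the optimal value is lost to sparsity. We have not treated the critical window $\tau_n\to4$, the value for general deterministic objectives, or the constraints of higher levels of the Lasserre hierarchy.

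\end{document}
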